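# LOGARITHMIC SPARK GIVES STATISTICAL UNIQUENESS AT LINEAR SPARSITY FOR GABOR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gabor matrix can have short linear dependencies among its columns and still determine most sparse vectors. This paper asks how short these dependencies may be. We consider arbitrary windows in an arbitrary dimension $m$, exact measurements, and $k$-sparse vectors with uniformly random support and generic entries. If every $r$ columns are independent, we prove that uniqueness fails with probability at most $\frac12m^2(4k/m)^r$. Hence every Gabor matrix whose spark is at least of order $\log m$ has the uniqueness-guaranteed statistical restricted isometry property for $k$ up to a constant multiple of $m$, whatever its coherence. No smaller order of the spark suffices for all windows. For fixed $r\ge2$, the sparsity that can be guaranteed for all such windows is $m^{1-1/r}$, up to a factor of order $\log m$.

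***Index Terms*—** compressive sampling, Gabor matrices, spark, statistical RIP

## 1. INTRODUCTION

In compressive sampling, a $k$-sparse vector $f\in\mathbb C^N$ has to be identified from the data $\Phi f$, where $\Phi\in\mathbb C^{m\times N}$ and $m\ll N$. Whether this is possible for *all* such vectors depends on the *spark* of $\Phi$, the least number of linearly dependent columns. The exact condition is $2k<\operatorname{spark}(\Phi)$ [1].

Much larger sparsities are possible if only *most* vectors have to be identified. This is formalized by the *uniqueness-guaranteed statistical restricted isometry property (UStRIP)* [2]. The general criteria in this setting require small inner products between the columns [2–5]. For tight frames, for example, coherence $O(1/\log N)$ gives uniqueness on random supports of size $cm/\log N$ [4]. Coherent dictionaries have recently been treated by sampling incoherent subdictionaries instead of uniformly random ones [6].

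This paper is about Gabor matrices $G_\phi\in\mathbb C^{m\times m^2}$, whose columns are the time-frequency shifts of a window $\phi$. Almost every window gives full spark [7, 8], and random windows give the restricted isometry property [9]. Kaplan, Pohl and Lee [10] observed that the Alltop window does not give full spark for primes $m\ge5$ with $m\equiv2\pmod 3$. They proved that it has UStRIP nevertheless, provided $m\ge c\,k\log m$.

Their observation raises a question which, to our knowledge, has not been studied: *how small may the spark of a Gabor matrix be before UStRIP can be lost?* We obtain the following answers.

- Spark at least of order $\log m$ guarantees UStRIP from $m\ge c\,k$ measurements. No logarithmic factor and no coherence assumption are needed, and $m$ is arbitrary.
- For fixed $r\ge2$, spark larger than $r$ guarantees it for $k=o(m^{1-1/r}/\log m)$.
- Every window has UStRIP for $k=o(\sqrt m)$, unless it is an eigenvector of a nontrivial time-frequency shift. In that case uniqueness fails for every $k$.

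Explicit windows show that the order $\log m$, the exponent $1-1/r$ and the order $\sqrt m$ are optimal. The first statement is false for general tight frames, and even for partial Fourier matrices. Its proof rests on a bound, valid for every window, on the number of minimal representations of a vector (Theorem 4).

## 2. NOTATIONS AND STATISTICAL RIP

**General notations** Throughout, $m\ge2$ is an integer, $\omega=\mathrm e^{2\pi\mathrm i/m}$, and logarithms have base $2$. The orthogonal projection onto a subspace $V$ is $P_V$. For a matrix with unit-norm columns and a set $S$ of column indices, $V_S$ is the span of the corresponding columns. Columns are always counted by their indices, and $S$ is called independent if its columns are. A *circuit* is a minimal dependent set. The coherence $\mu(\Phi)$ is the largest modulus of an inner product of two different columns.

**StRIP** A *random $k$-sparse vector* $f$ is obtained by drawing a $k$-element support $S$ uniformly, and then drawing the entries uniformly from the unit sphere of $\mathbb C^S$. The following notions are from [2], in the form used in [10].

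**Definition 1:** *Let $0<\delta<1$. A matrix $\Phi$ with unit-norm columns has $(k,\delta,\epsilon)$-StRIP if a random $k$-sparse vector satisfies $\big|\|\Phi f\|^2-1\big|\le\delta$ with probability greater than $1-\epsilon$. Let $u_k(\Phi)$ be the probability that $\Phi f=\Phi f'$ for some $k$-sparse $f'\neq f$. If in addition $u_k(\Phi)<\epsilon$, then $\Phi$ has $(k,\delta,\epsilon)$-UStRIP.*

Uniqueness is determined by the support alone.

**Definition 2:** *A set $S$ is* ambiguous *if $|C\setminus S|\le1$ for some circuit $C$. Equivalently, $S$ is dependent or $V_S$ contains a column with index outside $S$. An inclusion-minimal ambiguous set is called* critical.

**Lemma 1:** *The number $u_k(\Phi)$ equals the probability that a uniformly random $k$-element set is ambiguous. In particular, it is nondecreasing in $k$.*

This is the usual genericity argument, cf. [3, 4]. It applies equally to entries with any absolutely continuous distribution on $\mathbb C^S$. For comparison with our results, we recall the coherence criterion.

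**Theorem 2 ([4, Prop. 2]):** *There is a constant $c>0$ with the following property. If the columns of $\Phi\in\mathbb C^{m\times N}$ form a unit-norm tight frame, $\mu(\Phi)\le c/\log N$ and $k\le cm/\log N$, then $u_k(\Phi)=O(1/N)$.*

## 3. STRIP OF GABOR SYSTEMS WITH ARBITRARY WINDOW

**Gabor systems** Let $\Omega=\mathbb Z_m\times\mathbb Z_m$. For $\lambda=(\tau,\nu)\in\Omega$, set
$$(\pi_\lambda v)(x)=v(x-\tau)\,\omega^{\nu x},\qquad x\in\mathbb Z_m .$$
A *window* is any unit vector $\phi\in\mathbb C^m$, and $G_\phi$ has the columns $g_\lambda=\pi_\lambda\phi$, $\lambda\in\Omega$. We use two standard facts. The product $\pi_\lambda\pi_{\lambda'}$ is a unimodular multiple of $\pi_{\lambda+\lambda'}$, and
$$\frac1{m^2}\sum_{\lambda\in\Omega}\pi_\lambda H\pi_\lambda^*=\frac{\operatorname{tr}H}{m}\,I\qquad\text{for all }H\in\mathbb C^{m\times m}.\tag{1}$$
Indeed, averaging over $\nu$ deletes the off-diagonal entries of $H$, and averaging over $\tau$ equalizes the diagonal ones.

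**Properties of random spans** A random subspace $V$ is *invariant* if $\pi_\lambda V$ has the same distribution as $V$ for every $\lambda$. A set $B\subseteq\Omega$ is *$p$-random* if it contains each point independently with probability $p$. Its span $V_B$ is invariant, because $\pi_\lambda V_B=V_{B+\lambda}$.

**Lemma 3:** *For every window $\phi$ and every fixed subspace $W\subseteq\mathbb C^m$, the following hold.*

- ***(P1)*** *For every $\lambda$, we have $\sum_{\lambda'\ne\lambda}|\langle g_\lambda,g_{\lambda'}\rangle|^2=m-1$.*
- ***(P2)*** *If $V$ is invariant and $\rho=\mathbb E[\dim V]/m$, then $\mathbb E[P_V]=\rho I$ and*
$$\Pr[V\cap W\ne\{0\}]\le\rho\dim W .$$
- ***(P3)*** *If $B$ is $p$-random with $p<1/m$, then*
$$\Pr[V_B\cap W=\{0\}]\ge(1-pm)^{\dim W}.$$

**Remark 1:** Property (P2) is empty once $\dim W\ge1/\rho$, whereas (P3) is useful in every dimension. We derive (P3) from a determinantal form of Harris' correlation inequality [11].

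**Minimal representations** For $v\ne0$, let $\mathcal M(v)$ be the family of inclusion-minimal sets $A\subseteq\Omega$ with $v\in V_A$.

**Theorem 4:** *For every window $\phi\in\mathbb C^m$ and every $v\in\mathbb C^m\setminus\{0\}$,*
$$\sum_{A\in\mathcal M(v)}(4m)^{-|A|}\le\frac12 .\tag{2}$$
*In particular, $v$ has at most $\frac12(4m)^L$ minimal representations with $L$ columns.*

**Remark 2:** The constant $4$ cannot be replaced by a number below $\mathrm e$. For a full spark window and a generic $v$, all $\binom{m^2}{m}=((\mathrm e+o(1))m)^m$ sets of size $m$ belong to $\mathcal M(v)$.

**Statistical RIP** The isometry part of Definition 1 is elementary and places no restriction on the window.

**Proposition 5:** *For every window $\phi\in\mathbb C^m$, every $1\le k\le m^2$ and every $0<\delta<1$, the matrix $G_\phi$ has $(k,\delta,\epsilon)$-StRIP with $\epsilon=1/(\delta^2m)$.*

## 4. USTRIP OF GABOR SYSTEMS WITH GIVEN SPARK

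By Proposition 5, it remains to control $u_k(G_\phi)$. The following is our main result.

**Theorem 6:** *Let $\phi\in\mathbb C^m$ be a window and $r\ge1$ an integer with $\operatorname{spark}(G_\phi)>r$. Then*
$$u_k(G_\phi)\le\frac{m^2}{2}\Big(\frac{4k}{m}\Big)^{r}.\tag{3}$$
*In particular, if $r\ge a\log m$ for some $a>0$ and $m\ge2^{2+3/a}\,k$, then $G_\phi$ has $(k,\delta,1/(\delta^2m))$-UStRIP for every $0<\delta<1$.*

For example, if any $\lceil3\log m\rceil$ columns are independent, then $m\ge8k$ measurements determine a random $k$-sparse vector with probability at least $1-1/(2m)$.

**Remark 3:** Since $\operatorname{spark}(\Phi)\ge1+1/\mu(\Phi)$ [1], Theorem 6 applies to every Gabor matrix covered by Theorem 2, and it raises the sparsity from order $m/\log m$ to order $m$. It also applies to windows whose coherence tends to $1$ (Section 5).

The Alltop window $\alpha$ has coherence $1/\sqrt m$ for every prime $m\ge5$ [12]. Hence $u_k(G_\alpha)\le\frac12m^2(4k/m)^{\sqrt m}$ for $k\le m/4$. The failure bound in [10] is of the form $\exp(-c\,\delta^2m/k)$. It is better than Proposition 5 for small $k$, but it does not tend to zero when $k$ is proportional to $m$.

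For fixed $r$, the bound (3) reaches only $k=o(m^{1-2/r})$. The next theorem gives the correct exponent.

**Theorem 7:** *Let $\phi\in\mathbb C^m$ be a window.*

*(a) If $\operatorname{spark}(G_\phi)>r$ for an integer $r\ge2$, then*
$$u_k(G_\phi)\le m\Big(\frac{800\,r^2\,k\log m}{m}\Big)^{r}.$$

*(b) If $\phi$ is an eigenvector of some $\pi_\lambda$ with $\lambda\neq0$, then $u_k(G_\phi)=1$ for all $k$. For every other window,*
$$u_k(G_\phi)\le\frac{2k^2}{m}+m\Big(\frac{7200\,k\log m}{m}\Big)^{3},$$
*and this tends to zero if $k=o(\sqrt m)$.*

**Remark 4:** For an odd prime $m$, the exceptional windows in (b) are, up to a phase, the $m$ standard basis vectors and the $m^2$ chirps $m^{-1/2}\omega^{ax^2+bx}$.

## 5. EXAMPLES & DISCUSSION

**Short pulses** Fix a transcendental number $t$, for instance $t=1/\mathrm e$. Let $\gamma_r\in\mathbb C^m$ be the window proportional to $t^{x^2}$ for $0\le x<r$ and equal to zero elsewhere.

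**Theorem 8:** *Let $r\ge2$ and $r^2<m$. Then $\operatorname{spark}(G_{\gamma_r})=r+1$, and for $2r\le k\le m$,*
$$1-u_k(G_{\gamma_r})\le\min\left\{\exp\Big(-\frac m3\Big(\frac{k}{2rm}\Big)^{r}\Big),\ \exp\Big(-\Big\lfloor\frac mr\Big\rfloor\Big(\frac{k}{7m}\Big)^{2r}\Big)\right\}.\tag{4}$$

For prime $m$, the existence of windows with this support and spark is known [13, Thm. 2.6]. Our proof of the spark statement adapts the extremal monomial argument of [7, 8].

Comparing $\gamma_r$ with its first modulation shows that $\mu(G_{\gamma_r})\ge\cos(2\pi r/m)$. Thus for $r=\lceil3\log m\rceil$ the coherence tends to $1$, and uniqueness for all vectors ends at $k\approx\frac32\log m$. Nevertheless, UStRIP holds for all $k\le m/8$.

For $2\le r\le m$, let $k^*(m,r)$ be the largest $k$ such that $u_k(G_\phi)\le\frac12$ for every window with $\operatorname{spark}(G_\phi)>r$.

**Corollary 9:** *As $m\to\infty$, the following hold.*

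*(a) For $r=r(m)$, we have $\liminf k^*(m,r)/m>0$ if and only if $\liminf r/\log m>0$.*

*(b) For fixed $r\ge2$, there are $c_r,C_r>0$ with $c_r\,m^{1-1/r}/\log m\le k^*(m,r)\le C_r\,m^{1-1/r}$.*

*(c) The number $k^*(m,2)$ is of order $\sqrt m$.*

**Partial Fourier matrices** Tightness and group structure alone do not give Theorem 6. Let $1\le r<n$ and $N=n^2$. From the $N\times N$ Fourier matrix, keep the $m=n+r$ rows indexed by $n\mathbb Z_N\cup\{1,\dots,r\}$. The normalized columns form a tight frame, and the consecutive rows $0,\dots,r$ make the spark larger than $r+1$.

The rows in $n\mathbb Z_N$ depend only on the residue of the column index modulo $n$. So a $k$-element set that meets fewer than $k-r$ residue classes is dependent. By the birthday estimate, this happens with probability tending to one if $k\le n$ and $k^2/(rn)\to\infty$. For $r$ of order $\log m$, uniqueness is therefore lost at sparsity of order $\sqrt{m\log m}$.

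The difference lies in (1). Time-frequency shifts act irreducibly, whereas the commuting modulations that generate a partial Fourier matrix do not. Apart from the group law, our upper bounds use only (1). They therefore hold for Gabor systems over any finite abelian group of order $m$, including the noncyclic groups, which admit no full spark window [14].

**Limitations** Our results concern uniqueness from exact data. They give neither noise stability nor an efficient decoder. Optimality refers to the worst window of a given spark, and individual windows may do better. We do not know whether the logarithm in Corollary 9(b) can be removed for $r\ge3$, or whether $r/\log m\to\infty$ already allows $k=(1-o(1))m$.

## 6. APPENDIX – PROOFS

Below, $S$ is a uniformly random $k$-element support. For a Gabor matrix, it contains a fixed set $A$ with probability at most $(k/m^2)^{|A|}$.

**Proof (Lemma 1):** Almost surely, all entries of $f$ on $S$ are nonzero. Suppose $|C\setminus S|\le1$ for a circuit $C$, and let $c$ be a null vector with support $C$. Since $|C|\ge2$, there is $j\in C\cap S$. Then $f-(f_j/c_j)c$ is a different $k$-sparse vector with the same measurements.

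If $S$ is not ambiguous, then it is independent, so there is no second solution supported on $S$. Let $T\ne S$ have $k$ elements. The inclusion $V_S\subseteq V_T$ would force $V_S=V_T$ and hence $T\subseteq S$, which is impossible. So $V_S\cap V_T$ is a proper subspace of $V_S$. Almost surely, $\Phi f$ avoids these finitely many subspaces. ∎

**Proof (Lemma 3):** 1) Taking $H=\phi\phi^*$ in (1) gives $\sum_\lambda g_\lambda g_\lambda^*=mI$, and (P1) follows.

If $V$ is invariant, then $\mathbb E[P_V]$ is fixed by conjugation with each $\pi_\lambda$. So (1) gives $\mathbb E[P_V]=\rho I$. The variable $\operatorname{tr}(P_VP_W)$ is nonnegative, has mean $\rho\dim W$, and is at least $1$ when $V\cap W\ne\{0\}$. This proves (P2).

2) Let $Q$ assign a positive semidefinite $d\times d$ matrix to each subset of $\Omega$. Assume that $Q$ is decreasing, that is, $Q(B)-Q(B')$ is positive semidefinite whenever $B\subseteq B'$. We claim that for $p$-random $B$,
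$$\mathbb E[\det Q(B)]\ge\det\mathbb E[Q(B)].\tag{5}$$

For positive semidefinite $H$ and $\Delta$, the function $s\mapsto\det(H+s\Delta)$ is convex on $[0,1]$. Indeed, for invertible $H$ it equals $\det H\prod_j(1+s\sigma_j)$, where the $\sigma_j\ge0$ are the eigenvalues of $H^{-1/2}\Delta H^{-1/2}$. This is a polynomial with nonnegative coefficients. The general case follows by continuity.

Now condition on $B\setminus\{\lambda\}$. Then $Q(B)=H+s\Delta$, where $H,\Delta$ are positive semidefinite and $s$ is the indicator of $\lambda\notin B$. By Jensen's inequality, replacing $Q$ by its average over $s$ cannot increase $\mathbb E[\det Q]$. The averaged function is again positive semidefinite and decreasing. Averaging over all $\lambda$ in turn proves (5).

3) Let the columns of $J\in\mathbb C^{m\times d}$ be an orthonormal basis of $W$, and set
$$Q(B)=J^*(I-P_{V_B})J .$$
This function is positive semidefinite and decreasing. Its determinant is at most $1$ and vanishes if $V_B\cap W\ne\{0\}$. By (P2), $\mathbb E[Q(B)]=(1-\rho)I$ with $\rho\le\mathbb E|B|/m=pm$. Therefore
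$$\Pr[V_B\cap W=\{0\}]\ge\mathbb E[\det Q(B)]\ge(1-pm)^d.\qquad∎$$

**Proof (Theorem 4):** We plant each representation in a random set from which it can be read off, an idea familiar from work on thresholds such as [15]. Let $B$ be $p$-random with $p=1/(2m)$. For $A\in\mathcal M(v)$, define the event
$$E_A=\big\{A\subseteq B\ \text{ and }\ V_{B\setminus A}\cap V_A=\{0\}\big\}.$$

1) The two conditions are independent, and $V_{B\setminus A}\subseteq V_B$. Hence (P3) gives
$$\Pr[E_A]\ge p^{|A|}\Pr[V_B\cap V_A=\{0\}]\ge p^{|A|}2^{-|A|}=(4m)^{-|A|}.$$

2) The events $E_A$ are pairwise disjoint. Suppose that $E_A$ and $E_{A'}$ both occur. By minimality, $A'$ is independent and $v=\sum_{\lambda\in A'}c_\lambda g_\lambda$ with all $c_\lambda\ne0$. Since $v\in V_A$,
$$\sum_{\lambda\in A'\setminus A}c_\lambda g_\lambda\in V_{B\setminus A}\cap V_A=\{0\}.$$
Thus $A'\subseteq A$, and $A'=A$ by minimality.

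3) Each $E_A$ implies $v\in V_B$. By (P2), that event has probability at most $pm=\frac12$. Summing the bounds from step 1 gives (2). ∎

**Proof (Proposition 5):** List the support in random order as $\lambda_1,\dots,\lambda_k$, with entries $f_1,\dots,f_k$. Then
$$\|G_\phi f\|^2-1=\sum_{i\ne j}f_i\overline{f_j}\langle g_{\lambda_i},g_{\lambda_j}\rangle .$$
Given the support and the moduli, the phases of the entries are independent and uniform. So different terms are orthogonal in $L^2$. By (P1), $\mathbb E|\langle g_{\lambda_i},g_{\lambda_j}\rangle|^2=(m-1)/(m^2-1)=1/(m+1)$. Since $\sum_{i\neq j}|f_i|^2|f_j|^2\le1$, the sum has second moment at most $1/(m+1)$. Chebyshev's inequality finishes the proof. ∎

**Proof (Theorem 6):** 1) Let $A$ be critical. It contains $C\setminus\{z\}$ for some circuit $C$ and some $z\in C$, and it equals this set by minimality. So $A$ is independent, $|A|\ge\operatorname{spark}(G_\phi)-1$, and
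$$h(A):=\big|\{z\notin A:g_z\in V_A\}\big|\ge1 .$$
Moreover, $A\in\mathcal M(g_z)$ for *each* of these $h(A)$ indices $z$, because a proper subset of $A$ spanning $g_z$ would be ambiguous.

2) Let $q_s$ be the probability that $S$ contains a critical set with at least $s$ elements. For any window and $k\le m/4$, Theorem 4 gives
$$q_s\le\sum_{z\in\Omega}\ \sum_{\substack{A\in\mathcal M(g_z)\\|A|\ge s}}(4m)^{-|A|}\Big(\frac{4k}m\Big)^{|A|}\le\frac{m^2}2\Big(\frac{4k}m\Big)^{s}.\tag{6}$$
For $k>m/4$ the final bound is trivial. If the spark exceeds $r$, then $u_k(G_\phi)=q_r$ by Lemma 1, which proves (3).

3) Under the additional assumptions, $(4k/m)^r\le2^{-3r/a}\le m^{-3}$. Hence $u_k(G_\phi)\le1/(2m)$, and Proposition 5 gives UStRIP. ∎

For Theorem 7 we must gain almost a factor $m$ in (6). A critical set with large $h(A)$ has been counted many times there. The next lemma shows that those with small $h(A)$ are rare. Its proof adapts the lower bound for two-query locally decodable codes [16, 17] and the reduction to two queries by random restriction [18].

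For a subspace $W$ and $D\ge1$, let $\mathcal C_L(W,D)$ be the family of $L$-element sets $A$ that are inclusion-minimal with $V_A\cap W\ne\{0\}$ and for which $W+V_A$ contains at most $D$ columns. Such a set is independent. Modulo $W$ it is dependent, while its proper subsets remain independent.

**Lemma 10:** *Let $n\ge2$ and $K=200\,n^2m\log m$. For every window, every $D\ge1$, and all $W$ and $L\ge1$ with $\dim W+L\le n$,*
$$|\mathcal C_L(W,D)|\le D\,K^{L-1}.$$

**Proof:** We use induction on $L$, with $n$ and $D$ fixed. For $L=1$, each member of the family is a column lying in $W$, and the claim is clear. Let $L\ge2$, and assume that $\mathcal C=\mathcal C_L(W,D)$ is nonempty.

1) If $A\in\mathcal C$ and $\emptyset\ne T\subsetneq A$, then $A\setminus T\in\mathcal C_{L-|T|}(W+V_T,D)$. By induction,
$$\big|\{A\in\mathcal C:A\supseteq T\}\big|\le D\,K^{L-1-|T|}\qquad\text{for }1\le|T|\le L-1.\tag{7}$$

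2) For a subspace $V$ and $y\in\Omega$ with $g_y\notin V$, let $c_V(y)$ be the number of $z\in\Omega$ with $V+\mathbb Cg_z=V+\mathbb Cg_y$. If $g_y\in V$, put $c_V(y)=m^2$. Each $c_V(y)$ is nondecreasing in $V$. The potential
$$\Psi(V)=\sum_{y\in\Omega}\log c_V(y)$$
lies in $[0,2m^2\log m]$ and satisfies $\Psi(\pi_\lambda V)=\Psi(V)$.

Put $p=L/K$ and $\ell=\lceil m/(4n^2)\rceil$. Let $B$ be $p$-random and let $\lambda_1,\dots,\lambda_\ell$ be uniform in $\Omega$, all independent. Set
$$U_i=\pi_{\lambda_1}W+\dots+\pi_{\lambda_i}W,\qquad Z_i=V_B+U_i\qquad(0\le i\le\ell).$$
Each $Z_i$ is invariant. For $i<\ell$ it is independent of $\lambda_{i+1}$, so applying $\pi_{\lambda_{i+1}}^{-1}$ shows that $\mathbb E\Psi(Z_{i+1})=\mathbb E\Psi(Z_i+W)$. By telescoping, there is a fixed $i<\ell$ such that $V:=Z_i$ satisfies
$$\mathbb E[\Psi(V+W)-\Psi(V)]\le\frac{2m^2\log m}{\ell}\le\frac K{25}.$$
Consequently, the random set $Y=\{y:c_{V+W}(y)\ge2c_V(y)\}$ satisfies
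$$\mathbb E|Y|\le K/25.\tag{8}$$
We also have
$$\frac{\mathbb E[\dim V]}m\le pm+\frac{(\ell-1)n}{m}\le\frac1{200n}+\frac1{4n}\le\frac1{2n}.\tag{9}$$

3) A *flag* is a triple $(R,y,z)$ with $|R|=L-2$ and $A=R\cup\{y,z\}\in\mathcal C$. It is *active* if $R\subseteq B$. The expected number of active flags is
$$\xi=L(L-1)\,|\mathcal C|\,p^{L-2}.$$
An active flag is *good* if
$$(V_{B\setminus R}+U_i)\cap(W+V_A)=\{0\}.\tag{10}$$
Condition (10) is independent of the event $R\subseteq B$. If it fails, then $V$ meets $W+V_A$ nontrivially. This has probability at most $\frac12$ by (P2) and (9). So the expected number of good flags is at least $\xi/2$.

4) For a good flag, $V=(V_{B\setminus R}+U_i)+V_R$. Therefore (10) implies
$$V\cap(W+V_A)=V_R,\qquad(V+W)\cap(W+V_A)=W+V_R .$$
Hence $g_y$ and $g_z$ are independent modulo $V$, but nonzero and parallel modulo $V+W$. It follows that
$$c_{V+W}(y)=c_{V+W}(z)\ge c_V(y)+c_V(z),$$
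so $y\in Y$ or $z\in Y$.

Let $X_y$ be the number of active flags with middle entry $y$. Since exchanging $y$ and $z$ preserves good flags, there are at most $2\sum_{y\in Y}X_y$ of them. The Cauchy–Schwarz inequality and (8) give
$$\xi^2\le16\,\mathbb E|Y|\cdot\mathbb E\sum_{y\in\Omega}X_y^2\le\frac{16K}{25}\,\mathbb E\sum_{y\in\Omega}X_y^2 .\tag{11}$$

5) Fix a flag $(R,y,z)$ and a set $T\subseteq R$ of size $j$. By (7), applied to $T\cup\{y\}$, at most $(L-1)DK^{L-2-j}$ flags $(R',y,z')$ have $R'\cap R=T$. Given $R\subseteq B$, each of them is active with probability $p^{L-2-j}$. Since $Kp=L$,
$$\mathbb E[X_y\mid R\subseteq B]\le(L-1)D\sum_{j=0}^{L-2}\binom{L-2}{j}L^{L-2-j}\le\mathrm e\,(L-1)D\,L^{L-2}.$$
Summing over all flags with weight $p^{L-2}$ yields $\mathbb E\sum_yX_y^2\le\mathrm e\,(L-1)DL^{L-2}\,\xi$. Inserting this into (11) and substituting the value of $\xi$, we obtain
$$|\mathcal C|\le\frac{16\,\mathrm e}{25L}\,DK^{L-1}\le DK^{L-1}.\qquad∎$$

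**Proof (Theorem 7):** 1) Let $L\ge2$ and $K_L=200(L+1)^2m\log m$. Consider the critical sets $A$ of size $L$ with $2^j\le h(A)<2^{j+1}$. The span of such a set contains $L+h(A)$ columns. So $A\in\mathcal C_L(\mathbb Cg_z,L+2^{j+1})$ for at least $2^j$ indices $z$. By Lemma 10 with $n=L+1$, there are at most
$$2^{-j}m^2(L+2^{j+1})K_L^{L-1}$$
such sets. Summing over $0\le j\le2\log m$ bounds the number of critical sets of size $L$ by
$$m^2(2L+2+4\log m)K_L^{L-1}\le5L\,m^2(\log m)\,K_L^{L-1}\le\frac{m\,K_L^{L}}{40L}.\tag{12}$$

2) Let $r\ge2$ and $\beta=800r^2k\log m/m$. We claim that for every window,
$$q_r\le m\beta^r.\tag{13}$$
We may assume $m\beta^r<1$, so that $4k/m\le\beta<1$. For $r\le L<2r$ we have $K_Lk/m^2\le\beta$. Using (12) for these sizes and (6) for the larger ones gives
$$q_r\le\sum_{L=r}^{2r-1}\frac{m\beta^L}{40L}+q_{2r}\le\frac{m\beta^r}{40}+\frac{(m\beta^r)^2}{2}\le m\beta^r .$$
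This proves (13), and hence (a).

3) If $\phi$ is an eigenvector of $\pi_\lambda$ with $\lambda\ne0$, then $g_y$ and $g_{y+\lambda}$ are parallel for every $y$. So every nonempty set is ambiguous.

Otherwise no two columns are parallel, and all critical sets have at least two elements. A pair is critical exactly if the plane it spans contains $s\ge3$ columns. The sum of $g_yg_y^*$ over these $s$ columns has rank $2$ and trace $s$, so its square has trace at least $s^2/2$. Summing over ordered pairs of columns in the plane, we get
$$\sum_{y\ne z}|\langle g_y,g_z\rangle|^2\ge\frac{s^2}2-s\ge\frac{s(s-1)}4 .$$
Each pair lies in exactly one plane. By (P1), at most $4m^2(m-1)$ ordered pairs are therefore critical, which is a fraction $4/(m+1)$ of all ordered pairs. Thus
$$u_k(G_\phi)\le\binom k2\frac4{m+1}+q_3 ,$$
and (13) with $r=3$ gives (b). ∎

**Proof (Theorem 8):** 1) Any $r+1$ modulations of $\gamma_r$ are dependent. Now take $r$ distinct indices $(\tau_j,\nu_j)$. The supports of their columns cover at most $r^2<m$ points. After a common translation and a reordering, we may assume that $0\le\tau_1\le\dots\le\tau_r\le m-r$, so that no support wraps around.

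Choose the rows $x_1=\tau_1$ and $x_i=\max(\tau_i,x_{i-1}+1)$. They are strictly increasing and satisfy $0\le x_i-\tau_i\le i-1$. Up to normalization, the resulting $r\times r$ matrix has the entries $t^{(x_i-\tau_j)^2}\omega^{\nu_jx_i}$ if $0\le x_i-\tau_j<r$, and $0$ otherwise.

Regard its determinant as a polynomial in $t$. The term of a permutation $\sigma$ either vanishes or has degree $\sum_i(x_i-\tau_{\sigma(i)})^2$. By the rearrangement inequality, this sum is minimal exactly if $\tau_{\sigma(i)}=\tau_i$ for all $i$, and these terms do not vanish. The lowest coefficient is therefore the product of the determinants $\det(\omega^{\nu_jx_i})$ over the groups of equal time shifts. Within a group, the $x_i$ are consecutive and the $\nu_j$ are distinct, so each factor is a nonzero multiple of a nonzero Vandermonde determinant.

The polynomial is thus nonzero and has algebraic coefficients. It cannot vanish at the transcendental number $t$. Hence the spark is $r+1$.

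2) Let $b\in\{1,r\}$ and $n=r+b-1$. A *strip* consists of the $bm$ indices whose time shifts lie in an interval of $b$ consecutive values. Its columns lie in a coordinate subspace of dimension $n<bm$. Any $n$ of them are therefore dependent or span a further column. So $S$ is ambiguous if it has at least $n$ points in one strip.

Draw the points of $S$ successively. While fewer than $n$ points of a given strip have been drawn, the next point lies in it with conditional probability at least $(bm-n+1)/m^2\ge b/(2m)$. By comparison with a binomial variable, the strip receives at least $n$ points with probability
$$q\ge\binom kn\Big(\frac b{2m}\Big)^n\Big(1-\frac b{2m}\Big)^{k}\ge\mathrm e^{-b}\Big(\frac{kb}{2nm}\Big)^{n}.$$
For $b=1$ this is at least $\frac13(k/(2rm))^r$. For $b=r$ it is at least $\mathrm e^{-r}(k/(4m))^{2r}\ge(k/(7m))^{2r}$.

3) There are $\lfloor m/b\rfloor$ disjoint strips. The numbers of points of $S$ in them have a multivariate hypergeometric distribution, which is negatively associated [19]. In particular, the probability that all of them are below $n$ is at most the product of the individual probabilities. This product is at most $\exp(-\lfloor m/b\rfloor q)$, and (4) follows. ∎

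**Proof (Corollary 9):** In (a), sufficiency follows from Theorem 6. If $r=o(\log m)$ along a subsequence, take $k=\lceil cm\rceil$ with any fixed $0<c<1$. The second term in (4) is then $\exp(-m^{1-o(1)})$, so $k^*(m,r)/m\to0$ along that subsequence.

The lower bounds in (b) and (c) follow from Theorem 7. For the upper bounds, take $k=\lceil4r\,m^{1-1/r}\rceil$ with $m$ large. The first term in (4) is then at most $\mathrm e^{-4/3}<\frac12$. ∎
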